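\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Oscillations with TCP-like Flow Control:\\ A Simple Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fluid networks of FIFO and two-priority FIFO servers in which a session raises its injection rate when its path has spare bandwidth, and lowers it, reaching zero in finite time, when its path is congested. Andrews and Slivkins proved that such a network, started in a suitable state, can oscillate widely even though the injection rates never overload a server. We give a short proof of their theorem. In our network every two sessions share one priority server, and the analysis consists of checking that one time phase rotates the state by one position. No flow control parameter has to be tuned. In particular, under their axioms all sessions can use the same, arbitrary, damping parameter, which answers one of their questions.
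\end{abstract}

{\bf Keywords:} flow control, fluid networks, priority scheduling, stability.

\section{Introduction}

This paper is about the interaction between TCP-like flow control and the queues that it controls. If the congestion at a server is modeled as a function of the \emph{injection rates} of the sessions that use it, then natural flow control schemes converge to a point that maximizes a network utility; see Kelly et al.~\cite{KMT}. However, queues reshape the traffic that crosses them, so the \emph{arrival rate} of a session at an internal server can be very different from its injection rate. For sources that do not adapt, this effect is known to make some underloaded networks unstable~\cite{KS,LK,RS}.

Andrews and Slivkins~\cite{AS} showed that the same effect can prevent flow control from converging. For every flow control mechanism that satisfies five natural axioms, they built a network that oscillates forever while its injection rates remain feasible. Their proof, the only one that we know of, is long. It uses three kinds of sessions and a three-level array of gadgets, several parameters that are tuned by continuity arguments, and an arithmetic schedule that keeps the parts synchronized.

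We prove the same theorem with one kind of session and one lemma. The network and its periodic trajectory are given by explicit formulas, and we use no result from~\cite{AS} or elsewhere. We start by recalling the model of~\cite{AS}.

\subsection{The model: network dynamics}

Data is a continuous fluid. Each session injects fluid into a fixed path of servers. Buffers are unbounded and propagation delays are zero, so the departure rate of a session from one server is its arrival rate at the next. The \emph{height} of a server is the amount of fluid that it stores, divided by its service rate.

A \emph{FIFO} server serves fluid in order of arrival. A \emph{two-priority FIFO} server splits its sessions into a high and a low class, each served in FIFO order, and gives the low class only the capacity that the high class leaves unused.

In our network every FIFO server, and every class at a two-priority server, carries a single session. The dynamics then take the following form. Consider a session at a server with service rate $\mu$. The \emph{bandwidth} $b(t)$ available to the session is $\mu$ if the session is alone or has high priority. Otherwise it is $\mu$ minus the departure rate of the high-priority session. The stored amount $q(t)$, the arrival rate $a(t)$ and the departure rate $d(t)$ of the session satisfy
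\begin{equation}\label{eq:queue}
\dot q=a-d,\qquad
d=\begin{cases} b & \text{if } q>0,\\ \min\{a,b\} & \text{if } q=0.\end{cases}
\end{equation}

\subsection{The model: parameterized flow control}

At any time a session is in one of three modes. It is \emph{blocked} if some server on its path stores fluid of this session, or fluid that has higher priority there. It is \emph{happy} if none of its fluid is stored and the bandwidth available to it at each server on its path strictly exceeds its injection rate. Otherwise it is \emph{stable}.

A stable session keeps its injection rate. A session that became blocked at rate $\ve$, and has remained blocked for time $t$, injects at rate $f_\delta(\ve,t)\ge0$. A session that started from rate $0$, and has remained happy for time $t$, injects at rate $g_\delta(t)$. Thus $f_\delta(\ve,0)=\ve$ and $g_\delta(0)=0$. Here $\delta$ is the \emph{damping parameter} of the session, and it ranges over a given set of allowed values. The axioms of~\cite{AS} are as follows.
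\begin{itemize}
\item[(A1)] $g_\delta(t)$ is monotone in $t$ and tends to infinity.
\item[(A2)] $f_\delta(\ve,t)=0$ for all sufficiently large $t$.
\item[(A3)] $f_\delta(\ve,t)$ increases with $\ve$, and decreases with $\delta$ and $t$.
\item[(A4)] Given $0<\ve'<\ve$ and $t>0$, some $\delta$ makes $f_\delta(\ve,t)$ larger than $\ve'$ and some $\delta$ makes it smaller.
\item[(A5)] $f_\delta(\ve,t)$ is continuous in $(\ve,t)$.
\end{itemize}
The main examples are \emph{additive decrease}, in which $f_\delta(\ve,t)=\max\{\ve-\delta t,0\}$, and \emph{multiplicative decrease}. In the latter the rate follows $\ve e^{-\delta t}$ down to a fixed small fraction of $\ve$, and then falls linearly to $0$.

\subsection{The main result and extensions}

The \emph{state} of a network consists of the contents of the queues and the injection rates. Since $f_\delta$ and $g_\delta$ are functions of elapsed time, the state also records how long each blocked or happy session has been in that mode, as in~\cite[Section IV-C]{AS}. A network \emph{oscillates} if, started from some state, it leaves that state and later returns to it. The injection rates are \emph{feasible} if at each server the rates of the sessions that use it add up to at most its service rate.

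Our goal is to prove the following result, which is Theorem~I.1 of~\cite{AS}.

\begin{theorem}[Andrews and Slivkins]\label{thm:AS}
For every flow control mechanism that satisfies (A1--A5) there is a network of FIFO and two-priority FIFO servers, with suitable service rates and at most three distinct damping parameters, that oscillates while its injection rates stay feasible. Every injection, arrival and departure rate, and every queue height, oscillates between $0$ and its maximal value.
\end{theorem}

We prove it in a sharper form. Call a server \emph{idle} if it stores nothing and all its arrival and departure rates are $0$.

\begin{theorem}\label{thm:main}
Take any flow control mechanism that satisfies (A1--A5), and any allowed $\delta$. For every sufficiently large odd $n$ there is a network with $n$ sessions, $n$ FIFO servers and $\binom n2$ two-priority FIFO servers, in which every session has a simple path and damping parameter $\delta$, and which has a periodic trajectory with the following properties.
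\begin{itemize}
\item[(a)] Every injection rate has minimum $0$ and maximum $\ve$, for a common $\ve>0$. The rates are always feasible, and would be so even if all of them were equal to $\ve$.
\item[(b)] In each period, every server is idle for an interval of time and has positive height at some other time. No arrival or departure rate of a session at a server on its path is identically $0$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:AS} follows at once. A common damping parameter was obtained in~\cite{AS} for a special family of decrease functions, which includes additive decrease, and for sufficiently small $\delta$. The extension to other functions, and in particular to multiplicative decrease, was posed as an open question~\cite[Section VII]{AS}. Theorem~\ref{thm:main} provides it for every mechanism that satisfies the axioms.

The shared servers can also be made lightly loaded.

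\begin{theorem}\label{thm:light}
For any fixed $\rho>0$, Theorem~\ref{thm:main} holds with the additional property that, at each server used by more than one session, the maximal injection rates add up to at most $\rho$ times the service rate. The lower bound on $n$ now depends on $\rho$ as well.
\end{theorem}

\subsection{Remarks}

Three of our ingredients come from~\cite{AS}. The first is to detain a session at successive priority servers until its injection rate has dropped to $0$, and then to release its fluid as a burst; this is what happens to their vertical sessions. The second is a slow last server that keeps a session blocked after its burst; this is their decelerating server, which we merge with the bottleneck that they use to cap an injection rate. The third is a cyclic arrangement of time-shifted copies of one process. The underlying idea, that a starved class turns into a burst which starves another class, goes back to Kumar and Seidman~\cite{KS}, Lu and Kumar~\cite{LK}, and Rybko and Stolyar~\cite{RS}.

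Our contribution is the observation that the detained sessions can detain \emph{one another}. In~\cite{AS} they are detained by separate horizontal sessions, whose fluid must be carried along rows of gadgets and then replenished in exactly the right amount at exactly the right time. We need none of this machinery. As a result we never use (A4), and we use (A3) and (A5) only in the variable $t$. On the other hand, most of our servers use priorities, whereas most of those in~\cite{AS} are FIFO. Theorem~\ref{thm:AS} places no restriction on this proportion.

Oscillations have also been studied in other models. Ajmone Marsan et al.~\cite{AM} examine underload instabilities caused by flow schedulers such as strict priority. Godfrey et al.~\cite{GSZS} study how feedback among routers affects convergence, including the case of fixed-rate senders. Bal\'azs~\cite{Bal} finds periodic solutions for a single queue with delayed feedback. There the injection rate repeatedly exceeds the service rate, which feasibility rules out here.

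\subsection{Preliminaries}\label{sec:prelim}

We will use one immediate consequence of~\eqref{eq:queue}.

\begin{fact}\label{fact:pass}
If $q=0$ at the start of a time interval and $a\le b$ throughout it, then $q=0$ and $d=a$ throughout it.
\end{fact}

Indeed, $a\le b$ gives $\dot q\le0$ in both cases of~\eqref{eq:queue}. In this situation we say that the fluid \emph{passes freely}.

Fix $\delta$ and drop it from the notation. By (A1) we can pick a time $R$ with $g(R)>0$, and we set $\ve=g(R)$. By (A2) we can pick a time $T$ such that $f(\ve,t)=0$ for all $t\ge T$. Let
\[
A(t)=\int_0^t f(\ve,s)\,ds,\qquad B=A(T).
\]
Thus $A(t)$ is the amount injected in time $t$ by a session that becomes blocked at rate $\ve$ and stays blocked. The function $f(\ve,\cdot)$ is continuous and decreases from $\ve$ to $0$. Hence $0<A(t)\le B$ for all $t>0$, and $A(t)=B$ for $t\ge T$.

We say that a session \emph{has been blocked for time $s$} if it became blocked $s$ time units ago, at rate $\ve$, and has stayed blocked. Its rate is then $f(\ve,s)$. We say that it \emph{has been recovering for time $s$} if it had rate $0$ at a moment $s$ time units ago, and since then has been happy while its rate was below $\ve$ and stable once its rate was $\ve$. Its rate is then $\min\{g(s),\ve\}$, which equals $\ve$ for $s\ge R$. Since $\ve$ is a value of the monotone function $g$, the rate cannot jump over $\ve$, even if $g$ is discontinuous.

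\subsection{Organization of the paper}

Section~\ref{sec:overview} explains the idea of the example. Section~\ref{sec:construction} defines the network and proves Theorem~\ref{thm:main}. Section~\ref{sec:light} proves Theorem~\ref{thm:light}, and Section~\ref{sec:conclusions} lists the questions that remain.

\section{Overview of Oscillating Example}\label{sec:overview}

We place the sessions on a circle, and let every two of them share a two-priority server of rate $2\ve$, which we call a \emph{gate}. A session first meets its $k$ predecessors on the circle, and yields to each of them. It then meets its $k$ successors, and has priority over each of them.

A session that flows at rate at most $\ve$ leaves enough room for everybody else. But suppose that it has collected $B$ units of fluid in the middle of its path, and releases them at rate $2\ve$. For time $\tau=B/(2\ve)$ this burst fills all the gates in the second half of the path. It therefore stops $k$ other sessions \emph{simultaneously}.

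Now let the sessions release their bursts one after another around the circle. Each session is stopped by its $k$ predecessors in turn, for a total time of $k\tau$. If $k$ is large, then its rate drops to $0$ and it collects exactly $B$ units. These are released just as the burst of its nearest predecessor ends, and so the wave moves on. The sessions in the other half of the circle are undisturbed, and have time to return to rate $\ve$. The key point is that increasing $k$ changes neither $\tau$ nor the load on any server.

One detail remains. A burst leaves at the full rate $2\ve$ only if the previous session is still silent. We therefore end each path with an \emph{exit} server of rate $\ve$. A burst needs time $2\tau$ to get through it, so its session stays blocked during the next burst too.

\section{The construction}\label{sec:construction}

\subsection{The construction: the layout}

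With $\ve$, $R$, $T$ and $B$ as in Section~\ref{sec:prelim}, set $\tau=B/(2\ve)$. Take any integer $k$ such that
\begin{equation}\label{eq:k}
(k-1)\,\tau\ \ge\ \max\{T,R\},
\end{equation}
and let $n=2k+1$. All indices are taken modulo $n$.

For each $i$ there is a session $S_i$, and a FIFO server $E_i$ with service rate $\ve$, called its exit. For each pair $(j,i)$ with $i-j\in\{1,\dots,k\}$ there is a gate $G_{j,i}$ with service rate $2\ve$. This gate is used by $S_j$ with high priority and by $S_i$ with low priority. Since $n=2k+1$, every two sessions share exactly one gate. The path of $S_i$ is
\[
\underbrace{G_{i-k,i},\ \dots,\ G_{i-1,i}}_{\text{low priority}},\ \
\underbrace{G_{i,i+1},\ \dots,\ G_{i,i+k}}_{\text{high priority}},\ \ E_i .
\]
Adding $1$ to all indices maps the network to itself.

\subsection{The construction: a single time phase}

Let $\Sigma_0$ be the following state. Recall that $S_{-1}=S_{2k}$.
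\begin{itemize}
\item[(i)] Session $S_{-1}$ has been blocked for time $(k+1)\tau$. It stores $\ve\tau$ units of fluid, all in $E_{-1}$.
\item[(ii)] For $0\le i<k$, session $S_i$ has been blocked for time $(k-i)\tau$. It stores $A((k-i)\tau)$ units, all in $G_{-1,i}$.
\item[(iii)] For $k\le i<2k$, session $S_i$ has been recovering for time $(2k-1-i)\tau$. It stores no fluid.
\end{itemize}
By~\eqref{eq:k}, sessions $S_{-1}$ and $S_0$ have rate $0$, session $S_0$ stores exactly $B$ units, and session $S_k$ has rate $\ve$. Let $\Sigma_m$ be the state $\Sigma_0$ rotated by $m$ positions, so that $S_{i+m}$ takes the part of $S_i$.

\begin{lemma}\label{lm:phase}
If the network is in state $\Sigma_0$ at time $0$, then it is in state $\Sigma_1$ at time $\tau$. No injection rate exceeds $\ve$ in between.
\end{lemma}

We call the interval $[0,\tau)$ a \emph{phase}. Table~\ref{tab:phase} summarizes it. The \emph{output} $y_i(t)$ of $S_i$ is the rate at which its fluid leaves $G_{i-1,i}$, the last gate where it has low priority.

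\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\centering
\begin{tabular}{l|l|c|l}
Session $S_i$ & Role & Output & Stored fluid\\ \hline
$i=-1$ & draining & $0$ & leaves $E_{-1}$\\
$i=0$ & releasing & $2\ve$ & half leaves, half ends in $E_0$\\
$1\le i\le k$ & detained & $0$ & collects in $G_{0,i}$\\
$k<i<2k$ & recovering & $\le\ve$ & none
\end{tabular}
\vspace{1mm}
\caption{The roles of the sessions during one phase}
\label{tab:phase}
\end{table}

For example, let $f(\ve,t)=\max\{\ve-t,0\}$ and $g(t)=t$. We can take $\ve=R=T=4$, which gives $B=8$ and $\tau=1$, and then $k=5$. In state $\Sigma_0$ the injection rates of $S_0,\dots,S_{10}$ are $0,0,1,2,3,4,3,2,1,0,0$. Sessions $S_0,\dots,S_4$ store $8$, $8$, $7.5$, $6$ and $3.5$ units, and $S_{10}$ stores $4$ units.

\subsection{The construction: proof of the main lemma}\label{sec:proof}

In state $\Sigma_0$ no gate stores high-priority fluid. We always have $y_j\le2\ve$, since $y_j$ is a departure rate from a gate. By Fact~\ref{fact:pass}, the output of $S_j$ passes freely through $G_{j,j+1},\dots,G_{j,j+k}$ and arrives at $E_j$. It follows that a session is blocked exactly when some of its own fluid is stored, and that
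\begin{equation}\label{eq:bandwidth}
\text{the bandwidth of $S_i$ at $G_{j,i}$ is } 2\ve-y_j .
\end{equation}
We now determine what each session does during the phase.

\emph{Step 1: the draining session.} The exit $E_{-1}$ starts with $\ve\tau$ units and has service rate $\ve$, so it cannot empty before time $\tau$. Hence $S_{-1}$ stays blocked and injects nothing. It has no fluid in any gate, so $y_{-1}=0$, and $E_{-1}$ empties exactly at time $\tau$. At that time $S_{-1}$ has rate $0$ and stores nothing. In other words it has been recovering for time $0$, as $\Sigma_1$ requires.

\emph{Step 2: the releasing session.} The gate $G_{-1,0}$ starts with $B=2\ve\tau$ units of $S_0$ fluid, so it cannot empty before time $\tau$. Hence $S_0$ stays blocked and injects nothing. Its bandwidth at this gate is $2\ve$ by Step~1 and~\eqref{eq:bandwidth}. Therefore $y_0=2\ve$ throughout the phase, and the gate empties exactly at time $\tau$. Meanwhile $E_0$ fills at rate $2\ve-\ve$. At time $\tau$ session $S_0$ has been blocked for time $(k+1)\tau$ and stores $\ve\tau$ units, all in $E_0$, as $\Sigma_1$ requires.

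By~\eqref{eq:bandwidth}, each session $S_i$ with $1\le i\le k$ has bandwidth $0$ at $G_{0,i}$. It starts with no fluid beyond this gate, and so
\begin{equation}\label{eq:closed}
y_1=\dots=y_k=0\quad\text{throughout the phase.}
\end{equation}

\emph{Step 3: the recovering sessions.} We show by induction on $i=k+1,\dots,2k-1$ that $S_i$ keeps recovering, stores nothing, and has $y_i\le\ve$. Session $S_i$ has low priority only at gates $G_{j,i}$ with $1\le i-k\le j<i$. For these $j$ we have $y_j\le\ve$, by~\eqref{eq:closed} and the induction hypothesis. So $S_i$ has bandwidth at least $\ve$ at every gate on its path, and exactly $\ve$ at its exit. At any injection rate up to $\ve$ its fluid therefore passes freely. It is happy while its rate is below $\ve$, and stable when its rate is $\ve$. This completes the induction. At time $\tau$ session $S_i$ has been recovering for time $(2k-i)\tau$, as $\Sigma_1$ requires.

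\emph{Step 4: the detained sessions.} Let $1\le i\le k$. No fluid of $S_i$ gets past $G_{0,i}$, so all that it stores or injects remains in the network. If $i<k$, it stores a positive amount at time $0$ and hence stays blocked. If $i=k$, it starts at rate $\ve$ with bandwidth $0$ at its first gate, and hence becomes blocked immediately. In both cases, at time $\tau$ it has been blocked for time $(k-i+1)\tau$ and stores $A((k-i+1)\tau)$ units. This is what $\Sigma_1$ requires, provided that all of this fluid is then in $G_{0,i}$.

For $i=k$ this is clear, since $G_{0,k}$ is the first server on the path. Let $i<k$. The gate just before $G_{0,i}$ is $G_{-1,i}$. Any earlier gate has the form $G_{j,i}$ with $i-k\le j\le-2$. Then $k<j+n<2k$, so $y_j\le\ve$ by Step~3. Since $S_i$ injects at rate at most $\ve$, its fluid passes freely through all these earlier gates.

At $G_{-1,i}$ the bandwidth of $S_i$ is $2\ve$, by Step~1. If this gate were nonempty during all of $[0,\tau]$, it would serve $2\ve\tau=B$ units and still have some fluid left. But its initial content and its arrivals add up to $A((k-i+1)\tau)\le B$. So it empties by time $\tau$, and by Fact~\ref{fact:pass} it stays empty until time $\tau$. Thus at time $\tau$ all the fluid of $S_i$ is in $G_{0,i}$.

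Every session is now as $\Sigma_1$ requires. All injection rates in the four steps have the form $f(\ve,s)$ or $\min\{g(s),\ve\}$, and so they are at most $\ve$. This proves Lemma~\ref{lm:phase}. \hfill$\square$

\subsection{The construction: proof of the main theorem}\label{sec:mainproof}

Start the network in state $\Sigma_0$. By Lemma~\ref{lm:phase} and rotational symmetry, it is in state $\Sigma_m$ at time $m\tau$ for every $m\ge0$. Since $\Sigma_n=\Sigma_0$, the trajectory has period $n\tau$, and in each period every session plays every role.

In state $\Sigma_0$ session $S_0$ has rate $0$ and session $S_k$ has rate $\ve$. So every injection rate takes both of these values, and by the lemma it never exceeds $\ve$. A gate has two sessions and service rate $2\ve$, and an exit has one session and service rate $\ve$. This proves part~(a).

For part~(b), consider the first phase. No fluid of $S_k$ gets past its first gate, $S_{2k}$ has no fluid at any gate, and the outputs of $S_1,\dots,S_k$ are $0$. Hence the servers
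\[
G_{1,k},\ \dots,\ G_{k-1,k},\ \ G_{k,2k},\ \ E_k
\]
are idle for the whole phase. On the other hand, the servers
\[
G_{0,1},\ \dots,\ G_{0,k},\ \ E_0
\]
have positive height at time $\tau$. Each list contains an exit, and a gate $G_{j,i}$ for every difference $i-j\in\{1,\dots,k\}$. So every server is a rotation of a server in each list. In every period it is therefore idle for a whole phase, and has positive height at another time. Finally, each session injects at least $B>0$ units per period. By periodicity, the same amount enters and leaves each server on its path.

This proves Theorem~\ref{thm:main}, and with it Theorem~\ref{thm:AS}. \hfill$\square$

\medskip
The same network also has an equilibrium, in which all queues are empty and all sessions inject at rate $\ve$. No feasible rate exceeds $\ve$, so this equilibrium maximizes every increasing utility function. Started from $\Sigma_0$, the flow control does not converge to it.

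\section{Light load at the shared servers}\label{sec:light}

To prove Theorem~\ref{thm:light} we speed up the gates. A burst then needs more phases to get through its exit, and nothing else changes.

\begin{proof}[Proof of Theorem~\ref{thm:light}]
Choose an integer $c\ge\max\{2,2/\rho\}$ and give every gate service rate $c\ve$. Set $\tau=B/(c\ve)$, and replace~\eqref{eq:k} by $(k+1-c)\tau\ge\max\{T,R\}$. In the definition of $\Sigma_0$ keep~(ii), and replace (i) and (iii) by the following.
\begin{itemize}
\item[(i$'$)] For $1\le j<c$, session $S_{-j}$ has been blocked for time $(k+j)\tau$. It stores $(c-j)\ve\tau$ units, all in $E_{-j}$.
\item[(iii$'$)] For $k\le i\le n-c$, session $S_i$ has been recovering for time $(n-c-i)\tau$. It stores no fluid.
\end{itemize}
The bandwidth in~\eqref{eq:bandwidth} becomes $c\ve-y_j$. Step~1 now applies to each session in~(i$'$): it stays blocked, its output is $0$, and its exit loses $\ve\tau$ units. The exit of $S_{-(c-1)}$ empties exactly at time $\tau$. In Step~2 we get $y_0=c\ve$, so~\eqref{eq:closed} still holds, and $E_0$ gains $(c-1)\ve\tau$ units. Step~3 applies to $k<i\le n-c$. In Step~4, the gates before $G_{-1,i}$ are shared with draining or recovering sessions, whose outputs are at most $\ve$. The gate $G_{-1,i}$ can serve $c\ve\tau=B$ units in a phase, as before.

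Thus Lemma~\ref{lm:phase} holds, and the argument of Section~\ref{sec:mainproof} applies. The only shared servers are the gates, and their load is at most $2\ve/(c\ve)\le\rho$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have seen that the oscillations of Andrews and Slivkins can be produced by a single wave of bursts that travels around a circle of identical sessions. The flow control mechanism enters only through the size of a burst and the times that a session needs to stop and to recover.

Several questions from~\cite{AS} are not addressed here. Our gates rely on strict priority, so the conjecture that FIFO servers alone suffice is untouched. We have exhibited one periodic trajectory, and we make no claim about perturbations of its initial state or of the service rates. Finally, the size of our network depends on the flow control mechanism through~\eqref{eq:k}. It would be interesting to know whether one fixed number of servers is enough for all mechanisms that satisfy the axioms.

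\end{document}
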